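\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\allowdisplaybreaks

\begin{document}
\title{The Rank of Client Heterogeneity and the Cost of Partial Participation in Hybrid Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hybrid Federated Learning (FL), the server supplements a few sampled clients with a small fresh dataset in every round. The hope is that this dataset removes the error caused by partial participation, with no per-client state and no bound on gradient dissimilarity. We determine how far this is possible for $L$-smooth non-convex losses, $M$ uniformly sampled clients per round, exact client gradients and unbiased server gradients. Suppose that the client losses deviate from their mean within an unknown space of functions of dimension $r\ge1$, up to a remainder that is $\delta$-smooth in mean square. Let $A=L\Delta/\epsilon^2$, where $\Delta$ is the initial gap, and let $S$ be the number of rounds needed to estimate one gradient to accuracy $\epsilon$. When $A$ and $S$ exceed a constant, the optimal number of rounds for finding an $\epsilon$-stationary point is, up to logarithmic factors,
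\[
A+S+\min\Big\{A\sqrt{S/M},\ \ A\sqrt r/M+rS+(\delta/L)A\sqrt{S/M}\Big\}.
\]
The lower bound is a worst case over the number of clients and the dimension, and it covers all randomized methods that make polynomially many local queries per round. Thus the squared gradient norm after $T$ rounds decays as $\tilde\Theta(1/T)$ when $\delta=0$, a case that contains pure label skew, and as $\tilde\Theta(T^{-2/3})$ when $\delta>0$. The upper bound is attained by FedLAC, which fits the aggregation weights of stateless clients to measurements at $\tilde O(r)$ landmarks. It needs no knowledge of the function space and no conditioning assumption on it.
\end{abstract}

\begin{IEEEkeywords}
Federated Learning, Partial Participation, Round Complexity, Calibration
\end{IEEEkeywords}

\section{Introduction}

Federated Learning (FL) \cite{fedavg} trains a model on data that remains with its owners. In cross-device deployments the number $N$ of clients is enormous, only $M\ll N$ of them take part in a round, and most are never seen twice. The participants misrepresent the population, and the resulting \emph{partial participation error} can dominate the convergence rate \cite{yang21}. Methods that store a correction for each client remove this error \cite{scaffold,fedvarp,mifa}, but their memory and their round bounds grow with $N$. Stateless methods have bounds free of $N$ \cite{mime,patel}. They require bounded gradient dissimilarity, however, and even with exact local gradients they reduce the squared gradient norm only as $T^{-2/3}$, whereas full participation gives $1/T$.

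Hybrid FL \cite{clg} offers another resource, since the server draws a small sample from the population in each round. Bian, Wang, Yang, Shen and Xu \cite{fedclg} proposed spending this sample on the participation error. Their method FedCLG corrects client updates with the server's gradient. Its client-side version aims at a guarantee with stateless clients, no dependence on $N$ and no bound on gradient dissimilarity. As Section III explains, the correction exchanges the sampling error of the clients for that of the server, and the latter does not average out over clients. This leaves the underlying question open: \emph{when can a small server dataset restore the $1/T$ rate of full participation, and at what price?}

We answer this question in terms of the \emph{rank} of the heterogeneity, which is the dimension of the function space in which the client losses vary. The notion is suggested by the Dirichlet splits used in the experiments of \cite{fedclg}. If clients differ only in their proportions of $C$ labels, then their expected losses have rank at most $C-1$, however many clients there are and however skewed they are. We do not assume that this space, or any client's coordinates in it, is known. Our contributions, for smooth non-convex losses and uniform client sampling, are the following.

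\begin{itemize}
\item We construct an estimator of gradient differences from $n$ fresh clients. At exact rank $r$ and with exact client gradients, its sampling error is $\tilde O(\sqrt r/n)$ in place of $1/\sqrt n$, on average over any adaptive sequence of queries. It needs accurate measurements for only $\tilde O(r)$ of the queries (Theorem~\ref{th1}).
\item We build the method FedLAC on this estimator and bound its number of rounds, allowing approximate rank and noisy client gradients (Theorem~\ref{th2}). With exact rank $r\ge1$, exact client gradients and unbiased server gradients of variance $\sigma^2/m_s$, its squared gradient norm for large $T$ is
\[
\tilde O\bigg(\frac{L\Delta(1+\sqrt r/M)+r\sigma^2/m_s}{T}\bigg).
\]
Neither $N$ nor the gradient dissimilarity appears.
\item For exact client gradients and polynomially many local queries per round, we prove a lower bound that matches up to logarithmic factors, in the worst case over $N$ and the dimension (Theorem~\ref{th3} and Corollary~\ref{cor1}). It also gives the optimal dependence on $\epsilon$ for every rate of decay of the rank-$r$ approximation error (Corollary~\ref{cor2}).
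\end{itemize}

Section II reviews earlier work. Section III sets up the problem and re-examines FedCLG. Section IV describes FedLAC, Section V states the upper and lower bounds, and Section VI concludes. The proofs are collected in the appendices.

\section{Related Works}

\subsection{Federated Learning}
FedAvg has rate $T^{-1/2}$ under partial participation \cite{yang21}. MimeMVR \cite{mime} and CE-LSGD \cite{patel} reach $T^{-2/3}$ under bounded gradient dissimilarity and Hessian similarity, and \cite{patel} proves lower bounds for zero-respecting methods. To our knowledge this is the best exponent previously known, independently of $N$, for populations whose structure is hidden from the server. Hessian similarity is the case $r=0$ of our assumption, and the term of Theorem~\ref{th2} that contains $\delta$ is the hybrid analogue of these rates.

Our lower bound follows the chain constructions of \cite{carmon,arjevani}. Peng, Tang and Jia \cite{dense} hide a weak signal across all components to prove the optimal finite-sum bound under individual smoothness. We also spread the signal over all clients, but we count rounds in a model with local computation and server data, and we control the rank of the instance.

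\subsection{Hybrid Federated Learning}
CLG-SGD \cite{clg} alternates between client and server training, and FedCLG \cite{fedclg} adds the gradient correction described above. Server data has also been used to compensate for clients that never participate \cite{safari}. In \cite{proxy,aux}, an auxiliary loss with a similar Hessian serves as a preconditioner. We make no assumption on the Hessian of the server's loss. Aggregation coefficients for one-shot FL are fitted on server data in \cite{fedqcal}.

\subsection{Variance Reduction and Calibration}
SCAFFOLD \cite{scaffold}, FedVARP \cite{fedvarp} and MIFA \cite{mifa} keep one vector per client. The closest precedent for our structural assumption is ClusterFedVARP \cite{fedvarp}, which keeps one vector for each cluster of a given partition. Recursive gradient differences come from SARAH and SPIDER \cite{sarah,spider}, and we borrow their dyadic arrangement from \cite{asi,arora}.

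Weighting a sample so that it reproduces known totals is the calibration method of survey statistics \cite{deville}. It is closely related to control functionals \cite{oates} and kernel quadrature \cite{bach}. Recent work calibrates clients to known covariate summaries \cite{morishita}, studies bias-cancelling weights \cite{kuruzov}, and predicts gradients from mixtures of known losses \cite{dorn}. In our problem the covariates are unknown, their totals are noisy, and the queries depend on earlier errors. Our landmark test resembles the sparsification rule of \cite{engel}, and the analysis uses standard log-determinant and leave-one-out arguments \cite{abbasi,forster}.

\section{Problem Formulation and FedCLG}

\subsection{Problem Formulation}
The objective is $f=\frac1N\sum_{i=1}^Nf_i$ on $\R^d$, and the starting point satisfies $f(x_0)-\inf f\le\Delta$. A method \emph{succeeds} on an instance if its output satisfies $\|\nabla f(\hat x)\|\le\epsilon$ with probability at least $2/3$. In each round, $M$ clients are sampled uniformly without replacement, independently of the past. The first four assumptions are those of \cite{fedclg}.

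\begin{assumption}[Smoothness]\label{a1}
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Server Data]\label{a2}
During round $t$, and only then, the server has access to an independently drawn loss $f_s^t$, built from $m_s$ samples. For all $x$, $\E\nabla f_s^t(x)=\nabla f(x)$ and $\E\|\nabla f_s^t(x)-\nabla f(x)\|^2\le\sigma^2/m_s$.
\end{assumption}

\begin{assumption}[Local Noise]\label{a3}
Each stochastic gradient of a client uses fresh randomness, is unbiased, and has variance at most $\sigma_l^2$. A client evaluates the gradient at a point by averaging $K$ of them.
\end{assumption}

\begin{assumption}[Gradient Dissimilarity]\label{a4}
$\|\nabla f_i(x)-\nabla f(x)\|\le\sigma_g$ for all $i$ and $x$.
\end{assumption}

We allow $\sigma_g=\infty$, which drops Assumption~\ref{a4}. We also allow $\sigma=\infty$, which gives classical FL. One round yields an unbiased estimate of $\nabla f(x)$, from the server or from the participants, with variance at most
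\[
\sigma_a^2=\min\Big\{\frac{\sigma^2}{m_s},\ \frac{\sigma_g^2+\sigma_l^2/K}{M}\Big\}.
\]
We assume that $\sigma_a$ is finite and positive, and we write
\[
A=L\Delta/\epsilon^2,\qquad S=\sigma_a^2/\epsilon^2 .
\]

\begin{assumption}[Rank $(r,\delta)$]\label{a5}
There are differentiable functions $\varphi_1,\dots,\varphi_r$ and numbers $a_{ic}$ such that the remainders $\tilde f_i=f_i-f-\sum_{c=1}^ra_{ic}\varphi_c$ satisfy
\[
\frac1N\sum_{i=1}^N\|\nabla\tilde f_i(x)-\nabla\tilde f_i(y)\|^2\le\delta^2\|x-y\|^2\qquad\text{for all }x,y.
\]
\end{assumption}

A method knows $N$, $\Delta$ and the constants in these assumptions, but not the functions $\varphi_c$ or the numbers $a_{ic}$. Assumption~\ref{a1} alone implies rank $(0,L)$, so we always take $0\le\delta\le L$. If every $f_i$ is a mixture of the same $C$ losses, plus an arbitrary affine function, then the population has rank $(C-1,0)$. This covers label skew, hidden domains and hidden clusters, at the level of expected losses. Departures from such a model, including those caused by finite local datasets, are measured by $\delta$.

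\subsection{Revisiting FedCLG}
In FedCLG-C, participant $i$ moves along $\nabla f_i(x)-\nabla f_i(x_t)+\nabla f_s^t(x_t)$ with local step size $\eta$, and the server scales the average update by $\eta_g$. Take one local step, exact client gradients and no server epochs, and put $\alpha=\eta\eta_g$. The client gradients cancel, so
\[
x_{t+1}=x_t-\alpha\nabla f_s^t(x_t)\qquad\text{for every }M.
\]
For $f(x)=Lx^2/2$ with $x_0\ne0$ and additive server noise of variance $\sigma^2/m_s$, this gives $\E|f'(x_t)|^2\ge L^2\alpha^2\sigma^2/m_s$ for all $t\ge1$. On the other hand, \cite[Theorem 2]{fedclg} bounds $\min_t\E|f'(x_t)|^2$ by a constant times
\[
\frac{\Delta}{\alpha T}+\frac{\eta^2L^2\sigma^2}{m_s}+\frac{\alpha L\sigma^2}{Mm_s},
\]
which tends to zero as $T,M\to\infty$ and $\eta\to0$ with $\alpha$ fixed. That bound therefore cannot hold as stated. Its proof treats the copies of one server gradient as independent, and we do not use it.

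We keep the division of labor introduced in \cite{fedclg}, in which the server supplies gradients and the clients supply gradient differences. An accurate server gradient costs about $S$ rounds, so the task is to make a few of them last for the whole run.

\section{FedLAC}

FedLAC (federated learning with landmark calibration) consists of an estimator of gradient differences and an outer loop that runs one copy of the estimator at each length scale. Throughout, $\bar r=r+1$.

\subsection{Landmark Calibration}
The estimator receives at most $Q$ pairs of points $(x_q,x_q')$, one at a time, with $\|x_q-x_q'\|\le\rho$. For each pair it must estimate $\mu_q=\nabla f(x_q)-\nabla f(x_q')$. It uses two kinds of measurement.

An \emph{anchor} is an unbiased estimate of $\mu_q$, or of a single gradient, with mean squared error at most $v$. It is obtained by averaging over $\lceil4\sigma_a^2/v\rceil$ rounds. A pair $k$ whose anchor $y_k$ has been stored is a \emph{landmark}. The set $\cL$ of landmarks is initially empty.

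A client's \emph{report} on a pair is the difference of its gradients at the two points. A \emph{cohort} consists of $n$ independent uniform draws of clients, each of which reports on the current pair and on all landmarks. One round supplies $M$ such draws. To obtain them, draw $M$ independent uniform labels from $\{1,\dots,N\}$ and assign distinct participants, in random order, to the distinct labels. A client drawn several times reports independently for each draw.

Let $H_k\in\R^{d\times n}$ hold a cohort's reports on pair $k$. For targets $z=(z_k)_{k\in\cL}$ in $\R^d$, define
\begin{equation}\label{ridge}
R(z)=\min_{w\in\R^n}\Big\{\lambda\|w\|^2+\sum_{k\in\cL}\|z_k-H_kw\|^2\Big\},\qquad V=\lambda I+\sum_{k\in\cL}H_k^\top H_k .
\end{equation}
The minimizer $w(z)=V^{-1}\sum_{k\in\cL}H_k^\top z_k$ is linear in $z$. The cohort \emph{covers} pair $q$ if $H_qV^{-1}H_q^\top\preceq I$. Given an integer $\ell$, we set
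\[
b=L\rho,\quad \beta^2=\delta^2\rho^2+\frac{2\sigma_l^2}{K},\quad B=50\ell^2\bar r,\quad \lambda=b^2+\frac{(n+1)B\beta^2}{\bar r},\quad p=\min\Big\{1,\frac{\bar r}{Q}\Big\}.
\]

\begin{algorithm}[h]
\caption{Landmark calibration, called on pair $q$}\label{alg1}
\begin{algorithmic}[1]
\STATE With probability $p$, go to line 5.
\STATE Draw $\ell+1$ independent cohorts.
\STATE If none of the first $\ell$ cohorts covers $q$, go to line 5.
\STATE Let $(H_k)$ be the reports of the first covering cohort, and $(\bar h_k)$ the average reports of the last cohort. Return $\hat\mu_q=\bar h_q+H_q\,w(y-\bar h)$.
\STATE Measure an anchor $y_q$, add $q$ to $\cL$, and set $\hat\mu_q=y_q$. Abort if $|\cL|=B$, and otherwise return $\hat\mu_q$.
\end{algorithmic}
\end{algorithm}

Line 4 measures how far a plain average misses the anchors. It finds weights on a second cohort that reproduce this discrepancy, and applies the same weights to the new pair. The random insertions of line 1 prevent an adaptive sequence of pairs from repeatedly exploiting one weakness of the landmark set.

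\subsection{The Outer Loop}
Algorithm~\ref{alg2} is normalized gradient descent. Its gradient estimate is an anchor plus at most one estimated difference from each dyadic scale. Its parameters are
\[
\gamma=\frac{\epsilon}{10L},\quad \nu=\sqrt{\bar r}+\frac\delta L\sqrt{SM}+\frac{\sigma_l^2}{K\epsilon^2},\quad n_0=\lceil10^6\ell^5\nu\rceil,\quad v=\frac{\epsilon^2}{10^6\ell^4}.
\]
The number of iterations $J$ is the least power of two with $J\ge200A$. The period $2^{j_*}$ is the largest power of two not exceeding $\min\{J,\nu L^2/\delta^2\}$, and equals $J$ when $\delta=0$. Finally, $\ell$ is the least positive integer with $\ell\ge1+\log_2(1+n_0J)$, so that $\ell=O(\log(2A\nu))$ for $A\ge1$.

\begin{algorithm}[h]
\caption{FedLAC}\label{alg2}
\begin{algorithmic}[1]
\STATE For $0\le j<j_*$, start copy $j$ of Algorithm~\ref{alg1} with $\rho=2^j\gamma$, $n=2^jn_0$ and $Q=J/2^{j+1}$.
\FOR{$u=0,\dots,J-1$}
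\IF{$2^{j_*}$ divides $u$}
\STATE Let $g_u$ be an anchor for $\nabla f(x_u)$.
\ELSE
\STATE Let $2^j$ be the largest power of two dividing $u$. Call copy $j$ on $(x_u,x_{u-2^j})$ to obtain $\hat\mu$, and set $g_u=g_{u-2^j}+\hat\mu$.
\ENDIF
\STATE Set $x_{u+1}=x_u-\gamma g_u/\|g_u\|$, with $0/0=0$.
\ENDFOR
\STATE Output a uniformly random one of $x_0,\dots,x_{J-1}$. If any copy aborts, stop and output $x_0$.
\end{algorithmic}
\end{algorithm}

\subsection{Comparison with FL Variance Reduction Methods}
A plain average of $n$ reports has error $L\rho/\sqrt n$. Doubling the distance $\rho$ then requires four times as many clients, so methods of the SPIDER type must renew their anchor frequently. At exact rank, calibration has sampling error $\tilde O(L\rho\sqrt{\bar r}/n)$. Doubling the distance now requires only twice as many clients, and it halves the number of calls. Every scale therefore has the same cost, and $O(\bar r\ell^3)$ anchors serve the entire run.

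Between calls the server keeps $O(\bar r\ell^3)$ vectors, none of them attached to a client, and clients keep nothing. The price is that each drawn client evaluates gradients at up to $2B=O(\bar r\ell^2)$ points and exchanges that many vectors. Local computation is thus spent on landmarks instead of local steps.

\section{Convergence Analysis of FedLAC}

We begin with the estimator.

\begin{theorem}\label{th1}
Let Assumptions~\ref{a1}--\ref{a5} hold and let $\ell\ge1+\log_2(1+nQ)$. For any adaptively chosen sequence of at most $Q$ pairs with $\|x_q-x_q'\|\le\rho$, Algorithm~\ref{alg1} aborts with probability at most $1/(10\ell)$. Summing over the calls that are made,
\[
\frac1Q\,\E\sum_q\|\hat\mu_q-\mu_q\|^2\le3\ell^2v+600\ell^3\Big(\frac{\bar rb^2}{n^2}+\frac{\beta^2}{n}\Big).
\]
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

\begin{remark}
A cohort need not span the heterogeneity space, and some directions may be carried by arbitrarily rare clients. Note also that the anchor error $v$ is not multiplied by $r$.
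\end{remark}

\begin{theorem}\label{th2}
Let Assumptions~\ref{a1}--\ref{a5} hold and let $A,S\ge1$. Then FedLAC succeeds, and the number of rounds it uses is
\[
O\bigg(A+\ell^7\Big[\frac{A\sqrt{r+1}}{M}+(r+1)S+\frac\delta L\,A\sqrt{\frac SM}+\frac{A\sigma_l^2}{MK\epsilon^2}\Big]\bigg),
\]
with an absolute implied constant.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\begin{remark}
The term $A$ is the cost of gradient descent. The first term in brackets is the cost of a finite sum with $r+1$ components \cite{spider}, so the rank takes the place of $N$. The second pays for the landmarks, and the third for heterogeneity outside the rank-$r$ space. The last corresponds to the rate $\sqrt{L\Delta\sigma_l^2/(MKT)}$. Here $K$ counts stochastic gradients per point, and we do not claim that this last term is optimal.
\end{remark}

For the lower bound we let $\sigma_l=0$. A \emph{method with budget $P$} is any randomized procedure whose rounds have three stages. The server queries $f_s^t$ and broadcasts a message. Each participant queries its own $f_i$ and replies. The server then queries $f_s^t$ again. A query returns the value and the gradient at an adaptively chosen point, and each party makes at most $P$ queries per round. Messages, memory and all other computation are unrestricted. This class contains FedAvg, SCAFFOLD, CLG-SGD, FedCLG and FedLAC.

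\begin{theorem}\label{th3}
There are absolute constants $c,C>0$ with the following property. Let $\sigma_l=0$, $r\ge1$, $0\le\delta\le L$ and $A,S\ge C$. Suppose that a method with budget $P$ succeeds in $T$ rounds on every instance satisfying Assumptions~\ref{a1}--\ref{a5}, for all $N\ge M$ and all $d$. Then
\[
T\ge c\bigg(A+S+\min\Big\{A\sqrt{\frac SM},\ \ \frac{A\sqrt r}{M}+\frac{rS}{\log(PMAS)}+\frac\delta L\,A\sqrt{\frac SM}\Big\}\bigg).
\]
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

Applying Theorem~\ref{th2} with $(r,\delta)$ or with $(0,L)$, whichever is better, gives the minimax complexity.

\begin{corollary}\label{cor1}
In the setting of Theorem~\ref{th3}, let $P\ge Cr\log^2(rMAS)$. Up to powers of $\log(PMAS)$, the optimal number of rounds is
\[
A+S+\min\Big\{A\sqrt{\frac SM},\ \ \frac{A\sqrt r}{M}+rS+\frac\delta L\,A\sqrt{\frac SM}\Big\}.
\]
\end{corollary}

\begin{remark}
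Let $\sigma_g=\infty$, as in \cite[Theorem 2]{fedclg}. For large $T$ and a polynomial budget, the best achievable $\epsilon^2$ is
\[
\tilde\Theta\bigg(\frac{L\Delta(1+\sqrt r/M)+r\sigma^2/m_s}{T}\bigg)\ \text{ if }\delta=0,\qquad
\tilde\Theta\bigg(\Big(\frac{\delta\Delta\sigma}{\sqrt{Mm_s}\,T}\Big)^{2/3}\bigg)\ \text{ if }\delta>0 .
\]
In the first case, participation beyond $M\approx\sqrt r$ improves only logarithmic factors. In the second, no method removes the dependence on $M$. By comparison, SGD on the server's data alone has rate $T^{-1/2}$. The clients alone admit no bound free of $N$, as follows from Theorem~\ref{th3} by letting $S\to\infty$.
\end{remark}

\begin{remark}
When $\sigma_g<\infty$, the results apply to classical FL with $\sigma_a^2=\sigma_g^2/M$. At exact finite rank they improve the rate of \cite{mime,patel} from $T^{-2/3}$ to $\tilde O(1/T)$. Up to logarithmic factors, server data affects the complexity only through $\sigma_a^2$.
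\end{remark}

A population usually has no exact finite rank, but it may be approximated increasingly well as $r$ grows. The quality of this approximation then determines the exponent.

\begin{corollary}\label{cor2}
Fix $L,\Delta,\sigma,m_s,\sigma_g,M$ and a sequence $L\ge\delta_0\ge\delta_1\ge\dots\ge0$. Let $\sigma_l=0$ and $P=\lceil\epsilon^{-2}\rceil$. Consider the instances that satisfy Assumptions~\ref{a1}--\ref{a4} and have rank $(r,\delta_r)$ for every $r\ge0$. As $\epsilon\to0$, the optimal number of rounds for this class is
\[
\tilde\Theta\big(r_\epsilon\,\epsilon^{-2}\big),\qquad r_\epsilon=\min\{r\ge1:\delta_r\le r\epsilon\}.
\]
In particular, $\delta_r=L(r+1)^{-a}$ with $a\ge0$ gives $\tilde\Theta(\epsilon^{-2-1/(1+a)})$.
\end{corollary}
\begin{proof}
See Appendix D.
\end{proof}

\begin{remark}
The lower bounds concern the model of Section III. They do not apply if the server may query its earlier datasets or if clients hand over their losses. They also do not exclude faster methods for a fixed small $N$, or under further assumptions on the server's individual samples.
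\end{remark}

\section{Conclusion}

For smooth non-convex hybrid FL with exact client gradients, we determined the worst-case cost of partial participation up to logarithmic factors. A small unbiased server dataset restores the $1/T$ rate when the heterogeneity has finite rank, even if its structure is unknown and its magnitude is unbounded. Without such structure the best rate is $T^{-2/3}$. This work is theoretical: the constants and logarithmic factors have not been optimized, and FedLAC has not been tested experimentally. It remains open whether $\tilde O(r)$ evaluations per client are necessary, and what the optimal dependence on local noise is.

\appendices

\section{Proof of Theorem 1}

We first record how (\ref{ridge}) changes when a pair $q$ is added to $\cL$ and the cohort is held fixed. Put $X=H_qV^{-1}H_q^\top$ and $e=z_q-H_qw(z)$, both computed before the addition. Then
\begin{equation}\label{incr}
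\log\det V\text{ increases by }\log\det(I+X),\qquad R(z)\text{ increases by }e^\top(I+X)^{-1}e .
\end{equation}
The first statement is the matrix determinant lemma. For the second, the old objective at $w(z)+w'$ equals $R(z)+w'^\top Vw'$, and the minimum of $w'^\top Vw'+\|e-H_qw'\|^2$ over $w'$ is $e^\top(I+X)^{-1}e$.

The algorithm changes its cohort at every call, so these increments do not telescope along the run. We therefore introduce $n+1$ \emph{ghost} clients, numbered $0,\dots,n$. They are drawn uniformly, independently of each other and of the run. Each ghost reports once on every submitted pair, using its own noise, and the ghosts never influence the run. In Steps 1--3, the symbols $H,V,w,R$ refer to the cohort of ghosts $1,\dots,n$, and $h=(h_k)$ denotes the reports of ghost $0$.

Let $\xi_k=y_k-\mu_k$ be the anchor errors, and let $\iota_q$ indicate that pair $q$ becomes a landmark. Using the landmarks present before call $q$, define
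\[
X_q=H_qV^{-1}H_q^\top,\quad C_q=\mathbf 1\{X_q\preceq I\},\quad e_q=h_q-H_qw(h),\quad \zeta_q=H_qw(\xi).
\]
Let $\cF_q$ be the history of the real run up to the submission of pair $q$. Given $\cF_q$, the ghost reports on $\cL\cup\{q\}$ have the law of the reports of $n+1$ fresh clients, and they are independent of everything drawn during call $q$. Hence $\pi_q=\Pr(C_q=0\mid\cF_q)$ is also the probability that a real cohort fails to cover $q$, and
\begin{equation}\label{ins}
\max\{p,\pi_q^\ell\}\le\Pr(\iota_q=1\mid\cF_q)=p+(1-p)\pi_q^\ell\le p+\pi_q^\ell .
\end{equation}

\emph{Step 1: the final potentials.} Condition on the whole run. The final landmark set has at most $\min\{B,Q\}$ elements. Stack the reports of each ghost on these landmarks into a column, and let $Y=[Y_0,\dots,Y_n]$. The columns are independent and identically distributed.

By Assumption~\ref{a5}, $Y=Y'+Y''$, where $Y'$ comes from $f,\varphi_1,\dots,\varphi_r$ and has rank at most $\bar r$. The matrix $Y''$ comes from the remainders and the local noise, so
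\[
\E\|Y''\|_F^2\le(n+1)B\beta^2\le\bar r\lambda .
\]
By the Eckart--Young theorem, the squared singular values of $Y$ beyond the first $\bar r$ sum to at most $\|Y''\|_F^2$. The same holds for the submatrix $Y_+=[Y_1,\dots,Y_n]$, which also satisfies $\E\|Y_+\|_F^2\le nQ(b^2+\beta^2)\le nQ\lambda$. Jensen's inequality gives
\begin{equation}\label{logdet}
\E\log\det(V/\lambda)\le\bar r\,\E\log\Big(1+\frac{\|Y_+\|_F^2}{\lambda}\Big)+\frac{\E\|Y''\|_F^2}{\lambda}\le\bar r\log(1+nQ)+\bar r\le\bar r\ell .
\end{equation}

Next let $G=Y^\top Y$ and $\omega=[G(G+\lambda I)^{-1}]_{00}\in[0,1]$. By exchangeability of the columns,
\[
\E\omega=\frac{\E\operatorname{tr}G(G+\lambda I)^{-1}}{n+1}\le\frac{\bar r+\E\|Y''\|_F^2/\lambda}{n+1}\le\frac{2\bar r}{n+1}.
\]
The Schur complement formula gives $[(G+\lambda I)^{-1}]_{00}=1/(R(h)+\lambda)$, and therefore $R(h)=\omega\,(R(h)+\lambda)$. Let $U$ be the local-noise part of $Y_0$, so that $\E\|U\|^2\le B\beta^2$. Each noiseless report has norm at most $b$, so $R(h)\le\|Y_0\|^2\le2Bb^2+2\|U\|^2$. It follows that $R(h)\le\omega(2Bb^2+\lambda)+2\|U\|^2$, and hence
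\begin{equation}\label{loo}
\E R(h)\le\frac{6B\bar rb^2}{n}+4B\beta^2 .
\end{equation}

\emph{Step 2: the number of landmarks.} If $\iota_q=1$ and $C_q=0$, then $\log\det V$ increases by at least $\log2$. By (\ref{ins}) and conditional independence, this event has conditional probability at least $\pi_q^{\ell+1}$. Thus (\ref{logdet}) gives $\E\sum_q\pi_q^{\ell+1}\le\bar r\ell/\log2$. Since $\pi^\ell\le2\pi^{\ell+1}+2^{-\ell}$ for $\pi\in[0,1]$,
\[
\E|\cL|\le pQ+\frac{2\bar r\ell}{\log2}+Q2^{-\ell}\le5\bar r\ell .
\]
By Markov's inequality, $|\cL|$ reaches $B$ with probability at most $1/(10\ell)$.

\emph{Step 3: errors on covered pairs.} If $C_q=1$, then $(I+X_q)^{-1}\succeq I/2$. Apply (\ref{incr}) with targets $h$, and use (\ref{ins}) and conditional independence again:
\begin{equation}\label{res1}
\frac p2\,\E\sum_qC_q\|e_q\|^2\le\E\sum_q\iota_q\,e_q^\top(I+X_q)^{-1}e_q=\E R(h).
\end{equation}
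Now apply (\ref{incr}) with targets $\xi$, and bound the final value $R(\xi)$ by taking $w=0$:
\[
\sum_q\iota_q(\xi_q-\zeta_q)^\top(I+X_q)^{-1}(\xi_q-\zeta_q)=R(\xi)\le\sum_q\iota_q\|\xi_q\|^2 .
\]
Given $\cF_q$, the ghost reports up to pair $q$, and the event $\iota_q=1$, the error $\xi_q$ has mean zero and second moment at most $v$. The cross terms therefore vanish in expectation. Moreover $\|I-(I+X_q)^{-1}\|\le\log\det(I+X_q)$, because $x/(1+x)\le\log(1+x)$ for $x\ge0$. Together with (\ref{logdet}), this gives
\begin{equation}\label{res2}
\frac p2\,\E\sum_qC_q\|\zeta_q\|^2\le\E\sum_q\iota_q\,\zeta_q^\top(I+X_q)^{-1}\zeta_q\le v\,\E\sum_q\iota_q\log\det(I+X_q)\le v\bar r\ell .
\end{equation}

\emph{Step 4: the real cohorts.} Calls that reach line 5 contribute at most $Qv$ to the expected total error. In line 4, with $H$ and $w$ now those of the selected cohort, linearity gives
\[
\hat\mu_q-\mu_q=\big[\bar h_q-H_qw(\bar h)\big]-\big[\mu_q-H_qw(\mu)\big]+H_qw(\xi).
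\]
Condition on $\cF_q$ and on the selected cohort. The first bracket is an average of $n$ independent copies of $h_q-H_qw(h)$, where $h$ denotes the reports of a fresh client. Its mean is the second bracket. The conditional mean squared error is therefore at most
\[
\tfrac1n\,\E_h\|h_q-H_qw(h)\|^2+\|H_qw(\xi)\|^2 .
\]
The selected cohort is one of $\ell$ candidates, and it covers $q$. We may thus bound this quantity by its sum over all covering candidates, each candidate being distributed as the ghost cohort. Using (\ref{res1}), (\ref{res2}) and $(1-p)/p\le Q/\bar r$,
\[
\E\sum_q\|\hat\mu_q-\mu_q\|^2\le Qv+(1-p)\ell\,\E\sum_qC_q\Big(\frac{\|e_q\|^2}{n}+\|\zeta_q\|^2\Big)\le Qv+\frac{2\ell Q}{\bar r}\Big(\frac{\E R(h)}{n}+v\bar r\ell\Big).
\]
Substituting (\ref{loo}) and $B=50\ell^2\bar r$ completes the proof. \qed

\section{Proof of Theorem 2}

\emph{Accuracy.} Every copy has $nQ=n_0J/2$, so Theorem~\ref{th1} applies to it. There are $j_*\le\ell$ copies. Hence the event $\Omega$ that none aborts has probability at least $9/10$. Since $2^j\delta^2\le\nu L^2$, the bound of Theorem~\ref{th1} for copy $j$ is at most
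\[
3\ell^2v+600\ell^3\Big(\frac{\bar rL^2\gamma^2}{n_0^2}+\frac{\nu L^2\gamma^2}{n_0}+\frac{2\sigma_l^2}{Kn_0}\Big)\le\frac{2403\,\epsilon^2}{10^6\ell^2}\le\Big(\frac{\epsilon}{20\ell}\Big)^2 .
\]

Unroll the recursion for $g_u$. The error $g_u-\nabla f(x_u)$ is the error of one anchor, plus the error of one call to copy $j$ for each binary digit $j<j_*$ of $u$ that equals one. Each of the $J/2^{j+1}$ calls to copy $j$ occurs for exactly $2^j$ values of $u$. By the triangle and Cauchy--Schwarz inequalities,
\begin{equation}\label{avgerr}
\E\Big[\mathbf 1_\Omega\,\frac1J\sum_{u<J}\|g_u-\nabla f(x_u)\|\Big]\le\sqrt v+\frac{j_*}{2}\cdot\frac{\epsilon}{20\ell}\le\frac{\epsilon}{20}.
\end{equation}

For all vectors $a$ and $g$ we have $\langle a,g/\|g\|\rangle\ge\|a\|-2\|g-a\|$. Smoothness therefore gives
\[
f(x_{u+1})\le f(x_u)-\gamma\|\nabla f(x_u)\|+2\gamma\|g_u-\nabla f(x_u)\|+L\gamma^2/2 .
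\]
Summing over $u$ on $\Omega$ and using (\ref{avgerr}),
\[
\E\big[\mathbf 1_\Omega\|\nabla f(\hat x)\|\big]\le\frac{\Delta}{\gamma J}+\frac{L\gamma}{2}+\frac{\epsilon}{10}\le\frac\epsilon5 .
\]
By Markov's inequality, the failure probability is at most $1/10+1/5<1/3$.

\emph{Rounds.} The cohorts of one call to copy $j$ take $\lceil(\ell+1)2^jn_0/M\rceil$ rounds. All cohorts together take at most
\[
J+\frac{j_*(\ell+1)n_0J}{2M}=O\Big(A+\frac{\ell^7A\nu}{M}\Big)
\]
rounds. Each anchor takes $O(\ell^4S)$ rounds, since $S\ge1$. Using $\nu\ge(\delta/L)\sqrt{SM}$, the number of anchors is at most
\[
j_*B+\frac{J}{2^{j_*}}\le50\ell^3\bar r+1+\frac{2J\delta^2}{\nu L^2}\le50\ell^3\bar r+1+\frac{2J\delta}{L\sqrt{SM}} .
\]
Adding the two costs and substituting $\nu$ gives the stated bound. \qed

\section{Proof of Theorem 3}

In this appendix $x_0=0$, and $C$ denotes absolute constants that may change from line to line. We assume that $A$ and $S$ exceed a sufficiently large absolute constant. Since $\sigma_l=0$, Assumptions~\ref{a2} and \ref{a4} hold whenever the server's gradient is unbiased with variance at most $S\epsilon^2$, and $\|\nabla f_i-\nabla f\|\le\epsilon\sqrt{SM}$.

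\begin{lemma}\label{lem1}
There is an absolute constant $c_0>0$ such that every method with at most $c_0S$ rounds fails on some instance of rank $(0,0)$ satisfying Assumptions~\ref{a1}--\ref{a4}.
\end{lemma}

\begin{proof}
Draw a uniform sign $\theta$. Draw $u_1,\dots,u_N\in\{\pm\epsilon\sqrt{SM}/2\}$ independently with mean $3\theta\epsilon$, and let $\bar u$ be their average. On $\R$, put
\[
f_i(x)=Lx^2/2+u_ix,\qquad f_s^t(x)=Lx^2/2+(\bar u+\epsilon\sqrt S\,Z_t)x,
\]
with independent standard Gaussians $Z_t$. With probability tending to one as $N\to\infty$, we have $|\bar u-3\theta\epsilon|\le\epsilon$. On this event the instance is admissible, since its gap is at most $8\epsilon^2/L\le\Delta$, and every $\epsilon$-stationary point has sign $-\theta$.

As $N\to\infty$, the law of the slopes observed in $T$ rounds converges in total variation to that of $MT$ independent copies of $u_1$ and $T$ independent $\mathcal N(3\theta\epsilon,S\epsilon^2)$ variables. The Kullback--Leibler divergence between the two limiting laws is at most $CT/S$. For $T\le c_0S$, Pinsker's inequality shows that $\theta$ cannot be guessed with probability above $0.55+o(1)$. For large $N$, some admissible instance therefore has success probability below $2/3$.
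\end{proof}

\begin{lemma}\label{lem2}
There are absolute constants $c_1,C_1>0$ with the following property. Let $\kappa=\lceil C_1\log(PMAS)\rceil$ and $0<L'\le L$. Let $n$ and $D$ be integers with
\[
1\le n\le c_1SM,\qquad 2\le D\le\frac{c_1L'\Delta}{\epsilon^2\sqrt n},
\]
and put $\tau=\lceil n/M\rceil$. Every method with budget $P$ and at most $(D-1)\tau$ rounds fails on some instance satisfying Assumptions~\ref{a1}--\ref{a4} in which the functions $f_i-f$ are $L'$-smooth and span a space of dimension at most $\min\{2n-1,D\kappa\}$.
\end{lemma}

\begin{proof}
\emph{Step 1: the chain.} Write $x=(x_1,\dots,x_D)\in(\R^\kappa)^D$. Draw $\theta_1,\dots,\theta_D$ independently and uniformly from $\{\pm\kappa^{-1/2}\}^\kappa$.

Fix a smooth nonincreasing function of $\|y\|$, denoted $\alpha(y)$, that equals $\pi/2$ for $\|y\|\le1/4$ and $0$ for $\|y\|\ge1/2$. Let $\phi(y)=\chi(\|y\|)y$, where $\chi$ is a fixed smooth function with values in $[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. The first two directional derivatives of $\alpha$ and $\phi$ are bounded by absolute constants. Define $G_0=1$, $G_j=\sin^2\alpha(x_j-\theta_j)$, and
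\begin{align*}
\Psi(y;\theta)&=8+\langle\theta,\phi(y)\rangle-\tfrac12\|\phi(y)\|^2,\\
F(x)&=\sum_{j=1}^D\Big[C_0(\|x_j\|-1)_+^2-G_{j-1}\Psi(x_j;\theta_j)\Big],
\end{align*}
where $C_0$ is an absolute constant chosen below. For unit vectors $\theta$ we have $0<\Psi<9$, so $F(0)-\inf F\le9D$. Each summand involves at most two consecutive blocks and is $C$-smooth. Hence $F$ is $C$-smooth.

We claim that
\begin{equation}\label{biggrad}
\|x_D-\theta_D\|>1/4\quad\Longrightarrow\quad\|\nabla F(x)\|>1/4 .
\end{equation}
Let $j$ be the first index with $\|x_j-\theta_j\|>1/4$, so that $G_{j-1}=1$. Suppose first that $\|x_j\|\ge2$. The gradient of the penalty in block $j$ has norm at least $2C_0$, while the rest of $\nabla_{x_j}F$ is bounded independently of $C_0$. A large $C_0$ settles this case.

If $\|x_j\|<2$, differentiate in block $j$ along the unit vector pointing from $x_j$ to $\theta_j$. The penalty has nonpositive derivative, because it is convex and minimal at $\theta_j$. So does $-G_j\Psi(x_{j+1};\theta_{j+1})$, when this term is present, because $G_j$ does not decrease and $\Psi>0$. The remaining term $-\Psi(x_j;\theta_j)$ has derivative $-\|x_j-\theta_j\|<-1/4$. This proves (\ref{biggrad}).

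\emph{Step 2: the perturbation.} For $\xi\in(\R^\kappa)^D$ let
\[
W_\xi(x)=\sum_{j=1}^DG_{j-1}\prod_{k=j}^D(1-G_k)\,\langle\xi_j,\phi(x_j)\rangle .
\]
This function is linear in $\xi$. We claim that, uniformly in $D$,
\begin{equation}\label{wbound}
\|\nabla W_\xi(x)\|+\|\nabla^2W_\xi(x)\|\le C\max_j\|\xi_j\| .
\end{equation}
Put $\alpha_j=\alpha(x_j-\theta_j)$ and $\psi=\bigotimes_{j=1}^D(\cos\alpha_j,\sin\alpha_j)$, a unit vector indexed by $\{0,1\}^D$. Then $W_\xi=\langle\psi,\Lambda\psi\rangle$ for a diagonal matrix $\Lambda$. Its entry at a string whose last $1$ is in position $j-1$ is $\langle\xi_j,\phi(x_j)\rangle$. The zero string counts as position $0$, and strings ending in $1$ have entry $0$.

Differentiate along a unit vector $(v_1,\dots,v_D)$. The matrices $\Lambda,\Lambda',\Lambda''$ have norm at most $C\max_j\|\xi_j\|$. Also $|\alpha_j'|\le C\|v_j\|$ and $|\alpha_j''|\le C\|v_j\|^2$. Let $\psi_j$ and $\psi_{jk}$ be obtained from $\psi$ by rotating the indicated factors through a right angle. These vectors and $\psi$ are orthonormal, and
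\[
\psi'=\sum_j\alpha_j'\psi_j,\qquad \psi''=\sum_j\alpha_j''\psi_j+2\sum_{j<k}\alpha_j'\alpha_k'\psi_{jk}-\sum_j(\alpha_j')^2\psi .
\]
Thus $\|\psi'\|,\|\psi''\|\le C$, and the product rule gives (\ref{wbound}).

\emph{Step 3: the instance.} Split $N=2nM$ clients equally into $2n$ types. Take independent standard Gaussian vectors $Z_j^c$ and $\tilde Z_j^t$ in $\R^\kappa$, and let $\bar Z_j$ be the average of $Z_j^c$ over the types $c$. Put
\[
\xi_j^c=4\sqrt{2n/\kappa}\,(Z_j^c-\bar Z_j),\qquad \zeta_j^t=4\sqrt{(\tau+1)/\kappa}\,\tilde Z_j^t .
\]
Let $\rho=C_2\epsilon\sqrt n/L'$, with $C_2$ a large absolute constant. A client of type $c$ and the server have the losses
\[
f_i(x)=4\epsilon\rho\,(F-W_{\xi^c})(x/\rho),\qquad f_s^t(x)=4\epsilon\rho\,(F-W_{\zeta^t})(x/\rho).
\]
The instance is determined by $(\theta,\xi)$, and $\zeta$ is the randomness of the server's data. Since $\sum_c\xi^c=0$, we have $f(x)=4\epsilon\rho F(x/\rho)$.

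For small $c_1$ we have $D\le A$ and $\tau\le S$. Gaussian concentration shows that all $\|Z_j^c\|\le2\sqrt\kappa$, except with probability at most $2nDe^{-\kappa/2}\le0.01$. On this event all $\|\xi_j^c\|\le16\sqrt{2n}$. By (\ref{wbound}) and the choice of $C_2$, both $f_i$ and $f_i-f$ are then $L'$-smooth. For small $c_1$ we also have
\[
\|\nabla f_i-\nabla f\|\le C\epsilon\sqrt n\le\epsilon\sqrt{SM},\qquad f(0)-\inf f\le36\epsilon\rho D\le\Delta .
\]
The server's gradient is unbiased. Since $\kappa\ge\log D$, we have $\E\max_j\|\tilde Z_j^t\|^2\le C\kappa$. Its variance is therefore at most $C\epsilon^2(\tau+1)\le C\epsilon^2(c_1S+2)\le S\epsilon^2$. Finally, the $2n$ vectors $\xi^c$ lie in $\R^{D\kappa}$ and sum to zero, which gives the bound on the dimension.

\emph{Step 4: one link per $\tau$ rounds.} We work in the unscaled coordinates and may assume that the method uses exactly $(D-1)\tau$ rounds. Divide the run into phases. For $j<D$, phase $j$ ends when the participants of round $j\tau$ have made their queries. The server's subsequent queries in that round belong to phase $j+1$. Count the output as a query of phase $D$.

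Consider a surrogate run in which the queries of phase $j$ are answered with $G_j,\dots,G_D$ replaced by zero. After this replacement, $F-W_\xi$ does not involve $\theta_k$ or $\xi_k$ for $k>j$. It involves $\theta_j$ and $\xi_j$ only through the term $-G_{j-1}\Psi(x_j;\theta_j+\xi_j)$. Say that a query $x$ in phase $j$ \emph{hits} level $k\ge j$ if $\|x_k-\theta_k\|\le1/2$. If the surrogate run has no hit, then the replaced functions vanish near every query, and the real run coincides with it.

For a fixed $y$, the inequality $\|y-\theta_k\|\le1/2$ implies $\langle y/\|y\|,\theta_k\rangle\ge\sqrt3/2$. By Hoeffding's inequality this has probability at most $e^{-3\kappa/8}$. This bounds the probability that a surrogate query in phase $j$ hits a level $k>j$, since the query is independent of $\theta_k$.

For $k=j$, condition on the sampled clients, the method's randomness and all variables of levels below $j$. The query is then a function of the vectors $\theta_j+\xi_j^c$ for a fixed set of $n'\le(\tau-1)M+1\le n$ types, and of $\theta_j+\zeta_j^t$ for at most $\tau+1$ rounds. In each coordinate, the client noise has covariance $\Sigma=\frac{32n}{\kappa}\big(I-\frac{\mathbf 1\mathbf 1^\top}{2n}\big)$, and
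\[
\mathbf 1^\top\Sigma^{-1}\mathbf 1=\frac{\kappa}{32n}\cdot\frac{n'}{1-n'/(2n)}\le\frac{\kappa}{16}.
\]
The corresponding quantity for the server's noise is also at most $\kappa/16$.

Compare with the reference law under which $\theta_j$ is removed from all these observations. Since $\|\theta_j\|=1$, the Gaussian likelihood ratio has second moment at most $e^{\kappa/8}$ under the reference law. Under that law the query is independent of $\theta_j$. By the Cauchy--Schwarz inequality, the true probability of hitting level $j$ is at most $(e^{\kappa/8}e^{-3\kappa/8})^{1/2}=e^{-\kappa/8}$.

There are at most $P(M+1)D\tau+1$ queries and $D$ levels. For large $C_1$, a hit therefore occurs with probability at most $0.01$. Without a hit, (\ref{biggrad}) gives $\|\nabla f(\hat x)\|>\epsilon$. With probability at least $0.98$, the instance is admissible and the output is not $\epsilon$-stationary. Averaging over $(\theta,\xi)$ yields the required instance.
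\end{proof}

We now prove the theorem. Lemma~\ref{lem1} gives $T\ge c_0S$. Let $n$ and $L'$ be as in Lemma~\ref{lem2}, and let $D'\le c_1L'\Delta/(\epsilon^2\sqrt n)$ be a positive real number. If the instances of that lemma with $D=\lfloor D'\rfloor$ belong to the class under consideration, then
\begin{equation}\label{combine}
T=\Omega\big(D'\lceil n/M\rceil\big).
\end{equation}
For $D'\ge2$ this is Lemma~\ref{lem2}, because $\lfloor D'\rfloor-1\ge D'/3$. For $D'<2$ it follows from $T\ge c_0S$ and $\lceil n/M\rceil\le S$.

Put $n_*=\lfloor c_1SM\rfloor$ and apply (\ref{combine}) four times.
\begin{enumerate}
\item Take $n=1$, $L'=L$ and $D'=c_1A$. The span has dimension at most $1\le r$, and $T=\Omega(A)$.
\item Take $n=\min\{\lceil r/2\rceil,n_*\}$, $L'=L$ and $D'=c_1A/\sqrt n$. The span has dimension at most $r$, and $T=\Omega(\min\{A\sqrt r/M,A\sqrt{S/M}\})$.
\item Take $n=n_*$, $L'=L$ and $D'=\min\{r/\kappa,c_1A/\sqrt n\}$. The span has dimension at most $r$, and $T=\Omega(\min\{rS/\kappa,A\sqrt{S/M}\})$.
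\item If $\delta>0$, take $n=n_*$, $L'=\delta$ and $D'=c_1(\delta/L)A/\sqrt n$. The instance has rank $(0,\delta)$, and $T=\Omega((\delta/L)A\sqrt{S/M})$.
\end{enumerate}
The sum of the last three bounds is at least a constant times the minimum in the theorem. Adding the first bound and $T\ge c_0S$ completes the proof. \qed

\section{Proof of Corollary 2}

Here $A$ and $S$ are $\Theta(\epsilon^{-2})$, and $r_\epsilon\le\lceil L/\epsilon\rceil$. Theorem~\ref{th2} with $r=r_\epsilon$ gives
\[
\tilde O\big(r_\epsilon\epsilon^{-2}+\delta_{r_\epsilon}\epsilon^{-3}\big)=\tilde O\big(r_\epsilon\epsilon^{-2}\big)
\]
rounds. FedLAC makes $\tilde O(r_\epsilon)$ queries per party and round, which is at most $P$ for small $\epsilon$.

If $r_\epsilon=1$, the lower bound is Lemma~\ref{lem1}, whose instances belong to the class. Otherwise put $L'=\delta_{r_\epsilon-1}$, so that $L'>(r_\epsilon-1)\epsilon$. Take $n=n_*=\Theta(\epsilon^{-2})$ and
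\[
D'=\min\Big\{\frac{r_\epsilon}{\kappa},\ \frac{c_1L'\Delta}{\epsilon^2\sqrt{n_*}}\Big\}=\Omega\Big(\frac{r_\epsilon}{\kappa}\Big).
\]
The instances of Lemma~\ref{lem2} then have rank $(r,L')$ for every $r$, and rank $(r,0)$ for $r\ge r_\epsilon$. Since $L'\le\delta_r$ for $r<r_\epsilon$, they belong to the class. Hence (\ref{combine}) gives $T=\Omega(r_\epsilon\epsilon^{-2}/\kappa)$, where $\kappa=O(\log(1/\epsilon))$. For $\delta_r=L(r+1)^{-a}$ we have $r_\epsilon=\Theta(\epsilon^{-1/(1+a)})$. \qed

\end{document}
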